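# Honest Curvature-Adaptive Inference for Continuous Treatments: An Exact Overlap Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of the value of a deterministic policy carry a bias set by the unknown curvature left after first-stage estimation. For one fixed policy, no honest confidence interval adapts to that curvature. We determine exactly when adaptation is possible for a policy drawn from a distribution $\Pi$, such as a fitted network with a randomized last layer. The criterion is pairwise overlap: the actions assigned to two independent units must have a square-integrable joint density. The supremal coverage of curvature-adaptive intervals equals the mass of the part of $\Pi$ with this property. The construction is a U-statistic evaluated at bandwidth zero. With a known treatment density, it is exactly unbiased for the $\Pi$-averaged squared error of any value estimator. It measures the root mean-squared error to order $n^{-1/2}$ without smoothness assumptions, although the values themselves cannot be estimated uniformly at that rate. For $d$-dimensional treatments and policies with continuously distributed coefficients on $p$ continuous features, every coverage level below one is attainable if $p>d$, and no positive level is attainable if $p\le d$.

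## 1 Introduction

Suppose that a deterministic rule for a continuous treatment is evaluated from logged data. No unit received exactly the prescribed action, so the estimate borrows from nearby actions. The size of the resulting bias is unknown, and there is no unbiased estimate of the value against which to check it.

Namkoong et al. (2026) identify the quantity that controls this bias. Let $m_P$ be the outcome regression and $f_P$ the conditional density of a $d$-dimensional treatment. Given first-stage references $\bar m$ and $\bar f$, they average

$$
\psi_h(Z;\theta)=\bar m\{\theta(X),X\}+\frac{K_h\{A-\theta(X)\}}{\bar f(A\mid X)}\{Y-\bar m(A,X)\}. \tag{1.1}
$$

Apart from a product error, the bias comes from smoothing $g_P=(\bar m-m_P)f_P/\bar f$. If $g_P$ has treatment curvature at most $r$, their minimax mean-squared error is

$$
\mathfrak R_{n,d}(r)=n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}. \tag{1.2}
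$$

Their bandwidth requires a bound on $r$. They leave open its data-driven selection, as well as inference over rich policy classes. Behind both questions is a more basic one: if the first stage has removed most of the curvature, can the data establish that it has?

For a fixed policy the answer is no, for the reason given by Low (1997). A narrow perturbation along the graph of the policy changes its value and escapes detection. The answer can change when the policy is drawn from a distribution $\Pi$. If different draws cross one another often enough, a perturbation cannot move many of their values and remain hidden.

To use this fact, let $v(\theta)$ be any proposed estimate of the value $V_P(\theta)$, and consider

$$
\widehat M_2(v)=\lim_{h\downarrow0}\binom n2^{-1}\sum_{i<j}\int\{\psi_h(Z_i;\theta)-v(\theta)\}\{\psi_h(Z_j;\theta)-v(\theta)\}\,d\Pi(\theta). \tag{1.3}
$$

The variance of each factor generally diverges as $h\downarrow0$. After integration over policies, however, the product of the two kernels converges to the joint density of $\{\theta(X_i),\theta(X_j)\}$ at $(A_i,A_j)$. If this density is square integrable and $\bar f=f_P$, then

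$$
\mathbb E_P\widehat M_2(v)=\|v-V_P\|_{L_2(\Pi)}^2,\qquad
\mathbb E_P\Big\{\widehat M_2(v)_+^{1/2}-\|v-V_P\|_{L_2(\Pi)}\Big\}^2\le \frac Cn. \tag{1.4}
$$

Neither $m_P$ nor $\bar m$ needs to be continuous. The actual error of an estimator, including its smoothing bias, is therefore observable at the parametric scale.

### 1.1 Contributions

(i) *Assessment without a bandwidth.* We prove (1.4) and its higher-moment versions in finite samples. They yield an honest confidence radius and a selection rule with leading oracle constant one. Both attain (1.2) for unknown $r$, with no logarithmic loss. With enough moments, the whole distribution of errors across policies can be recovered to any prescribed accuracy.

(ii) *An exact criterion.* For every policy distribution and covariate law, the supremal coverage of curvature-adaptive intervals equals an overlap mass $\pi^*(\Pi)$. We also determine the smallest honest $L_2(\Pi)$ radius at zero curvature, up to constants that do not depend on $\Pi$.

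(iii) *A dimension threshold.* For policies affine in $p$ continuous features, $\pi^*$ jumps from zero to one when $p$ exceeds $d$. For each even $k$, honest adaptive $L_k(\Pi)$ balls exist if and only if $k\le p-d+1$. These balls also give intervals for a policy selected with the same data.

### 1.2 Related work

Kallus and Zhou (2018) and Kallus and Uehara (2020) develop kernel evaluation of deterministic policies. Inference for continuous treatments has relied on undersmoothing or bias correction under derivative conditions (Colangelo and Lee, 2026; Takatsu and Westling, 2022; Namkoong et al., 2026). Bandwidths have been selected by cross-validation for dose-response curves (Kennedy et al., 2017), by Lepski's method (Su et al., 2020), and by penalization (Ai et al., 2024). These selectors do not give an honest bound on the error of the selected estimate. Cief et al. (2024) cross-validate against an unbiased value estimator, which is unavailable here. Feng et al. (2020) obtain off-policy intervals from kernel Bellman statistics under a function-class assumption.

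The obstruction for a fixed linear functional is classical (Low, 1997; Armstrong and Kolesár, 2018). Average coverage goes back to Wahba (1983). Averaging by itself does not remove the obstruction: for ordinary regression curves, confidence balls and average-coverage bands adapt only over a limited range (Li, 1989; Bull and Nickl, 2013; Cai et al., 2014).

We borrow several tools. Robins and van der Vaart (2006) build confidence sets from U-statistic estimates of loss, and Lepski et al. (1999) use unbiased estimates of even powers. Root-$n$ testing in weak norms is familiar from kernel methods (Gretton et al., 2012). The closest analogue of our conclusion is due to Deo and Randrianarisoa (2023), who show that Wasserstein loss permits fully adaptive confidence sets in low dimensions. Our lower bounds combine second-moment mixtures (Ingster and Suslina, 2003) with the equilibrium-measure argument of potential theory (Fuglede, 1960). The energy integral in Section 4 is the one used for projections by Kaufman (1968), and $p>d$ is also the threshold for continuity of plane integrals in Falconer (1980). The contribution here is the zero-bandwidth identity for deterministic policies and the exact characterization of the inference that it permits.

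**Organization.** Section 2 constructs the statistic. Section 3 states the general theory, and Section 4 applies it to last-layer policies and policy selection. The proofs are in Appendix A.

## 2 Setup and estimator

The data are $n$ independent copies of $Z=(X,A,Y)$. Policies are indexed by a probability space $(\Theta,\Pi)$, where $\Pi$ is known. Each policy is deterministic: it is drawn once and then applied to the whole population. Its value is

$$
V_P(\theta)=\mathbb E_P[m_P\{\theta(X),X\}],
$$

which has the usual causal meaning under consistency and unconfoundedness. We write $\|\cdot\|_k$ for the norm of $L_k(\Pi)$.

The references and $\Pi$ may depend on an independent auxiliary sample, on which we condition. Put $K_h(u)=h^{-d}K(u/h)$ and $\widehat V_h(\theta)=\mathbb P_n\psi_h(\cdot\,;\theta)$. Define the product error and the shifted value by

$$
B_P(\theta)=\mathbb E_P\big[\{(\bar m-m_P)(1-f_P/\bar f)\}\{\theta(X),X\}\big],\qquad \widetilde V_P=V_P+B_P.
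$$

When the treatment density is known, $\widetilde V_P=V_P$.

### 2.1 The zero-bandwidth statistic

For a bounded measurable $v:\Theta\to\mathbb R$ and $1\le j\le n$, set

$$
\widehat M_j(v)=\lim_{h\downarrow0}\binom nj^{-1}\sum_{i_1<\dots<i_j}\int\prod_{l=1}^j\{\psi_h(Z_{i_l};\theta)-v(\theta)\}\,d\Pi(\theta). \tag{2.1}
$$

For even $k$, let $\widehat\ell_k(v)=\widehat M_k(v)_+^{1/k}$.

The limit is explicit. Let $q_j(\cdot\mid x_1,\dots,x_j)$ denote the joint density of $\theta(x_1),\dots,\theta(x_j)$ under $\Pi$, and write

$$
S_i=\frac{Y_i-\bar m(A_i,X_i)}{\bar f(A_i\mid X_i)},\qquad D_i(\theta)=\bar m\{\theta(X_i),X_i\}-v(\theta).
$$

The pair $(Z_1,Z_2)$ enters $\widehat M_2(v)$ through

$$
\begin{aligned}
&\mathbb E_\Pi(D_1D_2)+S_1S_2\,q_2(A_1,A_2\mid X_1,X_2)\\
&\quad+S_1q_1(A_1\mid X_1)\,\mathbb E_\Pi\{D_2\mid\theta(X_1)=A_1\}
+S_2q_1(A_2\mid X_2)\,\mathbb E_\Pi\{D_1\mid\theta(X_2)=A_2\}.
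\end{aligned}
$$

This expression involves neither a kernel nor the covariate law.

### 2.2 Selection and confidence radius

Let $v_0,\dots,v_J$ be bounded candidate estimates computed from data independent of the sample in (2.1). They may use different bandwidths, kernels, or first-stage learners. Choose positive weights with $\sum_j\omega_j\le1$ and a level $\alpha\in(0,1)$. With $s_{n,k}$ given in (3.1) below, define

$$
t_j=\frac{3k\,s_{n,k}}{\sqrt{\alpha\omega_j}},\qquad \widehat R=\min_j\{\widehat\ell_k(v_j)+t_j\}, \tag{2.2}
$$

and let $\widehat v$ be the first candidate attaining the minimum.

## 3 Theory

### 3.1 Boundedness and overlap

**Assumption 3.1 (Boundedness).** The covariate space is standard Borel, and $A\in[-2,2]^d$. The map $(\theta,x)\mapsto\theta(x)$ is measurable and takes values in $[-1,1]^d$. Moreover,

$$
|Y|\le1,\qquad|\bar m|\le1,\qquad 0<f_-\le f_P,\bar f\le f_+<\infty.
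$$

The kernel is bounded and supported on $[-1,1]^d$, with $\int K=1$ and $\int uK(u)\,du=0$.

This assumption is maintained throughout. We fix a measurable version of $m_P$ bounded by one.

Let $\mu(da,dx)=da\,P_X(dx)$. Let $\nu_\theta$ be the law of $(\theta(X),X)$, and put $\nu^{(k)}=\int\nu_\theta^{\otimes k}\,d\Pi(\theta)$. Each $\nu_\theta$ is singular with respect to $\mu$, but the mixture $\nu^{(k)}$ can have a density.

**Definition 3.2 (Overlap of order $k$).** If $\nu^{(k)}$ has a density $q_k$ with respect to $\mu^{\otimes k}$, set

$$
\Omega_k(\Pi)=\Big(\int q_k^2\,d\mu^{\otimes k}\Big)^{1/k}.
$$

Otherwise set $\Omega_k(\Pi)=\infty$. *Pairwise overlap* means $\Omega_2(\Pi)<\infty$. The *overlap mass* is

$$
\pi^*(\Pi)=\sup\big\{\Pi(B):\Pi(B)>0,\ \Omega_2\{\Pi(\cdot\mid B)\}<\infty\big\},\qquad\sup\varnothing=0.
$$

By disintegration, $q_k$ is the density used in Section 2.1. The coefficient $\Omega_k$ depends only on $\Pi$ and $P_X$, and Cauchy–Schwarz gives $\Omega_k\ge2^{-d}$. When it is finite, changing the version of $m_P$ changes $V_P$ only on a $\Pi$-null set. Define

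$$
\sigma_k^2=2(1+2f_+/f_-)^2+4f_+f_-^{-2}\,\Omega_k,\qquad s_{n,k}=\sigma_k\sqrt{k/n}. \tag{3.1}
$$

Any upper bound for $\Omega_k$ may be used in its place.

Following Namkoong et al. (2026), we say that $P$ has *curvature at most $r$* if $g_P$ is twice continuously differentiable in $a$ and

$$
\sup_\theta\sup_{\|u\|_\infty\le1}\mathbb E_P\big\|\nabla_a^2g_P\{\theta(X)+u,X\}\big\|_{\rm op}\le r.
$$

### 3.2 Exact moments and honest adaptation

Write $\varepsilon_v=\widetilde V_P-v$.

**Theorem 3.3 (Unbiased assessment).** *Suppose $\Omega_k<\infty$ and $n\ge k$. For every bounded measurable $v$ and $1\le j\le k$, the limit (2.1) exists almost surely and in $L_2$, does not depend on $K$, and satisfies*

$$
\mathbb E_P\widehat M_j(v)=\int\varepsilon_v^{\,j}\,d\Pi,\qquad
\operatorname{sd}_P\{\widehat M_j(v)\}\le(\|\varepsilon_v\|_j+s_{n,k})^j-\|\varepsilon_v\|_j^j. \tag{3.2}
$$

*If $k$ is even, then*

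$$
\big[\mathbb E_P\{\widehat\ell_k(v)-\|\varepsilon_v\|_k\}^2\big]^{1/2}\le3k\,s_{n,k}. \tag{3.3}
$$

The theorem places no derivative condition on the first stage. It applies, for example, to random-forest references.

**Corollary 3.4 (Honest oracle radius).** *Let $k$ be even, $n\ge k$, and $\Omega_k<\infty$. With probability at least $1-\alpha$,*

$$
\|\widehat v-\widetilde V_P\|_k\le\widehat R\le\min_j\big\{\|v_j-\widetilde V_P\|_k+2t_j\big\}. \tag{3.4}
$$

*Take $v_j=\widehat V_{2^{-j}}$ for $0\le j\le\log_2n$, computed on an independent sample of size $n$, and take $\omega_j=\{(j+1)(j+2)\}^{-1}$. Then, for every $r\in[0,1]$ and every $P$ with curvature at most $r$,*

$$
\mathbb E_P\widehat R^2\le C\,\Omega_k\,\mathfrak R_{n,d}(r), \tag{3.5}
$$

*where $C$ depends only on $k,d,\alpha,f_\pm$, and $K$.*

If $\|B_P\|_k\le\rho$, the ball of radius $\widehat R+\rho$ about $\widehat v$ therefore covers $V_P$ with probability at least $1-\alpha$. Curvature affects the size of this ball and plays no role in its validity. When the best candidate's error dominates its penalty, (3.4) says that the radius equals that error to first order.

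### 3.3 The attainable coverage

To isolate the effect of unknown curvature, fix a covariate law, a known treatment density $f_P=\bar f$, and any reference with $|\bar m|\le1/2$. Let $\mathcal Q$ contain all laws with this design and $|Y|\le1$. Let $\mathcal Q(r)$ contain those with curvature at most $r$.

An interval procedure assigns to each policy an interval $I_n(\theta)$, measurably in the policy and the $n$ observations. Its coverage is

$$
\operatorname{cvg}_P(I_n)=(P^n\otimes\Pi)\{V_P(\theta)\in I_n(\theta)\}.
$$

Call the procedure *curvature-adaptive* if, for some $C<\infty$,

$$
\sup_{P\in\mathcal Q(r)}\mathbb E_P\int|I_n(\theta)|\,d\Pi(\theta)\le C\,\mathfrak R_{n,d}(r)^{1/2}\qquad\text{for all }r\in[0,1],\ n\ge4. \tag{3.6}
$$

**Theorem 3.5 (Exact coverage criterion).** *The following statements hold for every $\Pi$ and $P_X$.*

*(a) For each $\gamma\in(0,\pi^*(\Pi))$, some curvature-adaptive procedure satisfies*

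$$
\inf_{P\in\mathcal Q}\operatorname{cvg}_P(I_n)\ge\gamma\qquad\text{for every }n\ge4.
$$

*(b) Every curvature-adaptive procedure satisfies*

$$
\limsup_{n\to\infty}\ \inf_{P\in\mathcal Q(1)}\operatorname{cvg}_P(I_n)\le\pi^*(\Pi).
$$

Thus honest adaptive intervals exist at every level exactly when $\pi^*(\Pi)=1$. Part (a) assumes no smoothness, whereas part (b) asks for coverage only under bounded curvature. Knowing that the curvature is at most one does not raise the attainable level.

A fixed policy has $\pi^*=0$. So does any distribution over constant policies, because two units then receive the same action. The latter case is average coverage of a dose-response curve. The positive result therefore depends on how policies vary with covariates, and is not a consequence of averaging alone.

### 3.4 Minimax radius

Fix $\alpha\in(0,1/2)$. An $L_k(\Pi)$ ball with data-dependent center $\widetilde v$ and radius $\widetilde R$ is *honest* if it contains $V_P$ with probability at least $1-\alpha$ for every $P\in\mathcal Q(1)$. Let $\mathfrak H_n$ be the infimum of $\sup_{P\in\mathcal Q(0)}\mathbb E_P\widetilde R^2$ over honest $L_2(\Pi)$ balls.

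**Theorem 3.6 (Assessment and estimation).** *There are constants $0<c<C<\infty$, depending only on $d,\alpha$, and $f_\pm$, such that for every $\Pi$,*

$$
c\,\Omega_2(\Pi)\le\liminf_{n\to\infty}n\mathfrak H_n\le\limsup_{n\to\infty}n\mathfrak H_n\le C\,\Omega_2(\Pi). \tag{3.7}
$$

*This includes the case $\Omega_2(\Pi)=\infty$. In contrast, for every $\Pi$,*

$$
n\inf_{\widetilde v}\sup_{P\in\mathcal Q(1)}\mathbb E_P\|\widetilde v-V_P\|_2^2\longrightarrow\infty. \tag{3.8}
$$

Under pairwise overlap, the error of an estimator can therefore be measured more precisely than the values can be estimated.

### 3.5 The distribution of errors

The intervals in Theorem 3.5(a) use Chebyshev's inequality across policies and may be conservative. Higher moments reduce this slack. Let $F_v$ be the distribution function of $\varepsilon_v(\theta)$ under $\Pi$. For even $k$, put $t=s_{n,k}\sqrt{k/\alpha}$. Let $\widehat{\mathcal F}$ contain the distributions $F$ for which $\ell_F=(\int y^k\,dF)^{1/k}$ is finite and

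$$
\Big|\widehat M_j(v)-\int y^j\,dF(y)\Big|\le(\ell_F+t)^j-\ell_F^j,\qquad1\le j\le k.
$$

**Theorem 3.7 (Recovery of the error distribution).** *For each $\delta\in(0,1)$ there are an even $k$ and an $\eta>0$, depending only on $\delta$, with the following property. If $\Omega_k<\infty$ and $n\ge k$, then $F_v\in\widehat{\mathcal F}$ with probability at least $1-\alpha$. On that event, suppose $\tau\ge t/\eta$ and $\|\varepsilon_v\|_j\le j\tau$ for all $j\le k$. Then every $F\in\widehat{\mathcal F}$ satisfies*

$$
F_v(y-\delta\tau)-\delta\le F(y)\le F_v(y+\delta\tau)+\delta\qquad(y\in\mathbb R).
$$

For $v=\widehat V_h$ computed on an independent sample with $nh^d\ge1$, the moment condition holds with probability at least $1-\alpha$ when

$$
\tau=C\alpha^{-1}\{rh^2+(nh^d)^{-1/2}\}. \tag{3.9}
$$

The requirement $\tau\ge t/\eta$ then holds eventually along any sequence $h\to0$. Taking the extreme quantiles over $\widehat{\mathcal F}$ gives honest intervals whose endpoints match the true error quantiles up to the displayed tolerance. This applies at the rate-optimal bandwidth whenever $r\gg n^{-1/2}$, without undersmoothing.

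## 4 Policy learning and pricing interpretation

### 4.1 Last-layer policies

Let $\theta_0$ be a base policy and let $\phi(x)\in[-1,1]^p$ be a measurable feature map. Both may come from a network trained on auxiliary data. Consider policies

$$
\theta(x)=\theta_0(x)+b+W\phi(x), \tag{4.1}
$$

where $b\in\mathbb R^d$ and $W\in\mathbb R^{d\times p}$ have entries in $[-1,1]$. As before, $\theta_0$ and all policies in $\Theta$ take values in $[-1,1]^d$.

**Theorem 4.1 (Dimension threshold).**

*(a) If $(b,W)$ has a bounded density, then $\Omega_2^2\asymp\mathbb E\|\phi(X)-\phi(X')\|^{-d}$, where $X'$ is an independent copy of $X$.*

*(b) Suppose $\phi(X)$ has a bounded density on $\mathbb R^p$. If $p>d$, then $\pi^*=1$ for every absolutely continuous law of $(b,W)$. If $p\le d$, then $\pi^*=0$ for every law of $(b,W)$.*

*(c) Suppose both $(b,W)$ and $\phi(X)$ have bounded densities, and let $k$ be even. Honest $L_k(\Pi)$ balls with $\sup_{P\in\mathcal Q(r)}\mathbb E_P\widetilde R^2=O\{\mathfrak R_{n,d}(r)\}$, uniformly in $r\in[0,1]$, exist if and only if $k\le p-d+1$. In that case $\Omega_k<\infty$.*

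For a single price, two continuous customer features suffice and one does not. For $d$ jointly chosen prices, $d+1$ such features are needed. Part (a) also covers features concentrated on lower-dimensional sets.

The randomization may be small. Multiplying $(b,W)$ by $\lambda$ multiplies $\Omega_k$ by $\lambda^{-d}$, so the resolution in (3.3) has order $(n\lambda^d)^{-1/2}$. This is negligible relative to the kernel standard error $(nh^d)^{-1/2}$ whenever $\lambda/h\to\infty$.

### 4.2 Inference after policy selection

**Proposition 4.2 (Selected policies).** *Assume the conditions of Corollary 3.4 and $\|B_P\|_k\le\rho$. Fix $\Lambda\ge1$. Let $\widehat\Pi\le\Lambda\Pi$ be a probability distribution that may depend on all the data, and draw $\widehat\theta\sim\widehat\Pi$. With probability at least $1-\alpha-\delta$,*

$$
|\widehat v(\widehat\theta)-V_P(\widehat\theta)|\le(\Lambda/\delta)^{1/k}(\widehat R+\rho).
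$$

*If $\widehat\Pi$ maximizes $\int\widehat v\,d\Pi'$ over probability distributions $\Pi'\le\Lambda\Pi$, then, with probability at least $1-\alpha$,*

$$
\sup_{\Pi'\le\Lambda\Pi}\int V_P\,d\Pi'-\int V_P\,d\widehat\Pi\le2\Lambda^{1/k}(\widehat R+\rho).
$$

The benchmark is the mean value of the best $1/\Lambda$ fraction of policies. Given $\rho$, both bounds are observable and require no curvature input.

## 5 Conclusion

Unknown curvature can be verified across a family of deterministic policies when pairs of assigned actions overlap with pairs of logged actions. The overlap mass is exactly the limit on honest adaptive coverage, and $\Omega_2/n$ is the order of the smallest honest squared radius at zero curvature.

The guarantees have three qualifications. Coverage is averaged over the draw of the policy, and Theorem 3.5(b) shows that it cannot be required for a prespecified policy. The radius needs a bound on $\Omega_k$, which concerns covariates and policies but not outcomes. With an estimated treatment density, it also needs a bound on the product error. We have not optimized the constants or studied the procedure numerically.

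## A Proofs and supporting calculations

### A.1 Exact moments

*Proof of Theorem 3.3.* Marginalization and Cauchy–Schwarz give $q_j\in L_2(\mu^{\otimes j})$ for $j\le k$. Before the limit is taken, the summand of (2.1) for observations $1,\dots,j$ is

$$
\sum_{I\subseteq\{1,\dots,j\}}\ \prod_{i\in I}S_i\int\prod_{i\in I}K_h\{A_i-\theta(X_i)\}\prod_{i\notin I}D_i(\theta)\,d\Pi(\theta).
$$

Condition on the covariates and fix a nonempty $I$. The image of the signed measure $\prod_{i\notin I}D_i\,d\Pi$ under $\theta\mapsto(\theta(X_i))_{i\in I}$ has a density bounded in absolute value by $Cq_{|I|}$. The integral is the convolution of this density with $K_h^{\otimes|I|}$, evaluated at $(A_i)_{i\in I}$. It converges to the density almost everywhere and in $L_2(da)$, and its $L_2(da)$ norm is at most $C\|q_{|I|}(\cdot\mid X_I)\|_{L_2(da)}$.

The treatment density and the $S_i$ are bounded. Dominated convergence over the covariates therefore gives $L_2$ convergence as well as almost-sure convergence. The limit does not involve $K$, so we take $K\ge0$ in the rest of this proof.

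A change of variables gives

$$
V_h(\theta):=\mathbb E_P\psi_h(Z;\theta)=\mathbb E_P\Big[\bar m\{\theta(X),X\}-\int K(u)\,g_P\{\theta(X)+hu,X\}\,du\Big]. \tag{A.1}
$$

The smoothed version of the bounded function $g_P$ converges to $g_P$ $\mu$-almost everywhere. Since $\nu^{(1)}\ll\mu$, we obtain $V_h\to\widetilde V_P$ in $L_k(\Pi)$. By independence, the statistic at bandwidth $h$ has mean $\int(V_h-v)^j\,d\Pi$. Passing to the limit proves unbiasedness.

For the variance, write $\zeta_i(\theta)=\psi_h(Z_i;\theta)-V_h(\theta)$ and $\Gamma_h(\theta,\theta')=\mathbb E_P\{\zeta_1(\theta)\zeta_1(\theta')\}$. We have $|S_i|\le2/f_-$ and $\mathbb E_P[K_h\{A-\theta(X)\}\mid X]\le f_+$. Hence

$$
|\Gamma_h|\le2(1+2f_+/f_-)^2+4f_+f_-^{-2}G_h,\qquad
G_h(\theta,\theta')=\int K_h\{a-\theta(x)\}K_h\{a-\theta'(x)\}\,d\mu.
$$

Tonelli's theorem and Young's inequality give

$$
\iint G_h^k\,d\Pi\,d\Pi=\int\big(K_h^{\otimes k}*q_k\big)^2\,d\mu^{\otimes k}\le\Omega_k^k.
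$$

Thus $\|\Gamma_h\|_{L_j(\Pi\otimes\Pi)}\le\sigma_k^2$ for all $j\le k$, uniformly in $h\le1$.

Put $\varepsilon_h=V_h-v$. Expanding the products shows that the statistic at bandwidth $h$ equals

$$
\sum_{l=0}^j\binom jl\binom nl^{-1}\sum_{|I|=l}\int\varepsilon_h^{\,j-l}\prod_{i\in I}\zeta_i\,d\Pi,
$$

where now $I\subseteq\{1,\dots,n\}$. Terms with different $I$ are orthogonal. By Hölder's inequality on $\Pi\otimes\Pi$, an integral with $|I|=l$ has second moment

$$
\iint\{\varepsilon_h(\theta)\varepsilon_h(\theta')\}^{j-l}\,\Gamma_h(\theta,\theta')^l\,d\Pi\,d\Pi\le\|\varepsilon_h\|_j^{2(j-l)}\sigma_k^{2l}.
$$

Since $\binom nl^{-1}\le(k/n)^l$, the standard deviation is at most $\sum_{l=1}^j\binom jl\|\varepsilon_h\|_j^{j-l}s_{n,k}^l$. Letting $h\downarrow0$ proves (3.2).

For (3.3), abbreviate $\ell=\|\varepsilon_v\|_k$ and $s=s_{n,k}$. If $\ell\ge ks$, use $|\widehat\ell_k-\ell|\le|\widehat M_k-\ell^k|/\ell^{k-1}$. The root mean square is then at most $ks(1+1/k)^{k-1}\le3ks$. If $\ell<ks$, use $|\widehat\ell_k-\ell|^k\le|\widehat M_k-\ell^k|$. The $L_{2k}$ norm of the error is then at most $\ell+s\le3ks$. ∎

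### A.2 Selection and error distributions

*Proof of Corollary 3.4.* Condition on the candidates. By (3.3), Chebyshev's inequality, and a union bound, with probability at least $1-\alpha$ we have $|\widehat\ell_k(v_j)-\|\varepsilon_{v_j}\|_k|\le t_j$ for all $j$. This gives (3.4). Also, for each $j$, the conditional root mean square of $\widehat R$ is at most $\|\varepsilon_{v_j}\|_k+2t_j$.

Taylor's formula in (A.1) gives $|V_h-\widetilde V_P|\le Crh^2$. Both the envelope and the variance of $\psi_h$ are at most $Ch^{-d}$. Integrating Bernstein's inequality gives, for $nh^d\ge1$ and every integer $l\ge1$,

$$
\big(\mathbb E_P\|\widehat V_h-\widetilde V_P\|_l^l\big)^{1/l}\le Cl\{rh^2+(nh^d)^{-1/2}\}, \tag{A.2}
$$

with $C$ independent of $l$. For $h=2^{-j}$,

$$
t_j\le C(j+2)\sqrt{\Omega_k/n}\le C\sqrt{\Omega_k/(nh^d)}.
$$

Choose the smallest dyadic $h\ge1\wedge(nr^2)^{-1/(d+4)}$, with $h=1$ when $r=0$. This bandwidth belongs to the grid and satisfies $nh^d\ge1$. The preceding bounds and $\Omega_k\ge2^{-d}$ give (3.5). ∎

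Markov's inequality in (A.2), followed by a union bound over $l$, also proves the assertion at (3.9).

*Proof of Theorem 3.7.* The function $(\ell+s)^j-\ell^j$ is nondecreasing in $\ell$, convex in $s$, and zero at $s=0$. The inclusion $F_v\in\widehat{\mathcal F}$ therefore follows from (3.2), Chebyshev's inequality, and a union bound over $j\le k$.

We next choose $k$. There is an even $k$ for which two distributions $G,F$ have Lévy distance less than $\delta$ whenever

$$
\int|y|^j\,dG\le j^j\quad\text{and}\quad\Big|\int y^j\,d(G-F)\Big|\le1/k\qquad\text{for all }j\le k.
$$

Otherwise take counterexamples $(G_k,F_k)$ for all even $k$. A subsequence of $G_k$ converges weakly and in every moment. The limit has $j$th absolute moment at most $j^j$, so it has an exponential moment and is determined by its moments. The same subsequence of $F_k$ then converges to this limit, a contradiction.

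Rescale so that $\tau=1$, and suppose $t\le\eta\le1$. Since $F_v\in\widehat{\mathcal F}$, we have $\widehat M_k\le(k+1)^k$. Every $F\in\widehat{\mathcal F}$ consequently satisfies

$$
2\ell_F^k-(\ell_F+1)^k\le(k+1)^k,
$$

which bounds $\ell_F$ in terms of $k$. The first $k$ moments of $F$ and $F_v$ therefore differ by at most $C_k\eta$. Choose $\eta$ so that $C_k\eta\le1/k$. ∎

*Proof of Proposition 4.2.* On the event (3.4), every $\Pi'\le\Lambda\Pi$ satisfies $\int|\widehat v-V_P|^k\,d\Pi'\le\Lambda(\widehat R+\rho)^k$. Markov's inequality gives the first assertion. Jensen's inequality, applied to $\widehat\Pi$ and to each comparator, gives the second. ∎

### A.3 Tools for the lower bounds

Write $T\varphi(\theta)=\int\varphi\,d\nu_\theta$. Call a finite family $\varphi_1,\dots,\varphi_L$ a *test system* if its members are bounded, have two bounded continuous treatment derivatives, and satisfy

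$$
\Big\|\sum_jc_j\varphi_j\Big\|_{L_2(\mu)}\le\|c\|\qquad\text{for all }c\in\mathbb R^L.
$$

Given a test system, let $P_c$ have the design of Section 3.3, outcomes in $\{-1,1\}$, and regression

$$
m_c=\bar m+(3f_+n)^{-1/2}\sum_jc_j\varphi_j.
$$

For all large $n$ and all $\|c\|\le n^{1/4}$, we have $|m_c|\le3/4$ and $P_c\in\mathcal Q(1)$. Moreover $P_0\in\mathcal Q(0)$, and

$$
V_{P_c}-V_{P_0}=(3f_+n)^{-1/2}\sum_jc_jT\varphi_j. \tag{A.3}
$$

In each application, the test system is fixed before $n\to\infty$.

**Lemma A.1 (Likelihood bounds).** *For large $n$, any $c,c'$ in this ball, and any finite measure $\varpi$ on the ball,*

$$
\int\frac{(dP_c^n)^2}{dP_{c'}^n}\le e^{\|c-c'\|^2},\qquad
\int\Big(\int\frac{dP_c^n}{dP_0^n}\,d\varpi(c)\Big)^2dP_0^n\le\iint e^{c^\top c'}\,d\varpi(c)\,d\varpi(c').
$$

*Proof.* For $c_0$ in the ball, direct calculation gives

$$
\int\frac{dP_c\,dP_{c'}}{dP_{c_0}}=1+\frac{(c-c_0)^\top\mathcal I(c'-c_0)}n,\qquad
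\mathcal I_{ij}=\int\frac{\varphi_i\varphi_j\bar f}{3f_+(1-m_{c_0}^2)}\,d\mu.
$$

Here $0\preceq\mathcal I\preceq I$. Taking $n$th powers proves the first inequality. With $c_0=0$, it also bounds the left side of the second by $\iint\exp(c^\top\mathcal Ic')\,d\varpi\,d\varpi$. Put $M_l=\int c^{\otimes l}\,d\varpi$. The last integral equals

$$
\sum_{l\ge0}\frac{\langle M_l,\mathcal I^{\otimes l}M_l\rangle}{l!}\le\sum_{l\ge0}\frac{\|M_l\|^2}{l!}=\iint e^{c^\top c'}\,d\varpi\,d\varpi. \qquad∎
$$

Choose increasing finite partitions that generate the Borel sets of the covariate space. Let $E_N\subset L_2(\mu)$ consist of functions that are polynomials in $a$ of degree at most $N$ on each cell of the $N$th partition. Every orthonormal basis of $E_N$ is a test system. Let $\kappa_N(\theta)\in E_N$ represent the functional $\varphi\mapsto T\varphi(\theta)$ on $E_N$. For fixed $N$, it is bounded uniformly in $\theta$. For a probability distribution $\Pi'$, put

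$$
\Sigma_N(\Pi')=\int\kappa_N(\theta)\otimes\kappa_N(\theta)\,d\Pi'(\theta).
$$

We regard this as a positive semidefinite operator on $E_N$, with the Hilbert–Schmidt norm.

**Lemma A.2 (Finite-dimensional approximation).** *As $N\to\infty$, $\|\Sigma_N(\Pi')\|\uparrow\Omega_2(\Pi')$, and $\|\kappa_N(\theta)\|\uparrow\infty$ for every $\theta$.*

*Proof.* The element $\Sigma_N(\Pi')$ represents integration against $\int\nu_\theta^{\otimes2}\,d\Pi'$ on $E_N\otimes E_N$. These spaces increase. Their union is an algebra of bounded functions that contains the constants and generates the product $\sigma$-field. It is therefore dense in $L_2(\mu^{\otimes2})$ and determines finite signed measures.

If the norms are bounded, the Riesz theorem supplies a square-integrable density. If such a density exists, the $\Sigma_N(\Pi')$ are its projections and converge to it. This proves the first assertion. The same argument shows that boundedness of $\|\kappa_N(\theta)\|$ would make $\nu_\theta$ absolutely continuous with respect to $\mu$. That is impossible, because the graph of $\theta$ is $\mu$-null. ∎

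**Lemma A.3 (Radius bound).** *Let $k$ be even. For any test system, put $w_j=\|T\varphi_j\|_k^k$ and $S=(\sum_jw_j^2)^{1/2}$. Every sequence of honest $L_k(\Pi)$ balls satisfies*

$$
\liminf_{n\to\infty}n\,\mathbb E_{P_0}\widetilde R^2\ge c\,S^{2/k},
$$

*where $c>0$ depends only on $k,\alpha$, and $f_+$.*

*Proof.* Assume $S>0$. Let the $\xi_j$ be independent, equal to each of $\pm1$ with probability $w_j/(2S)$, and zero otherwise. For an independent copy $\xi'$,

$$
\mathbb Ee^{\xi^\top\xi'}=\prod_j\{1+(w_j/S)^2(\cosh1-1)\}\le e.
$$

The variable $H=\sum_jw_j|\xi_j|$ has mean $S$ and variance at most $S^2$. The Paley–Zygmund inequality gives $\Pr(H\ge S/2)\ge1/8$.

Condition on the $|\xi_j|$, and let $Q=\|\sum_j\xi_jT\varphi_j\|_k^k$. Jensen's inequality gives

$$
\mathbb EQ\ge\int\Big\{\sum_j\xi_j^2(T\varphi_j)^2\Big\}^{k/2}d\Pi\ge H.
$$

By the inequalities of Minkowski and Khintchine, $(\mathbb EQ^2)^{1/2}$ is at most $C_k$ times the middle expression. A second application of Paley–Zygmund shows that, unconditionally, $\Pr(Q\ge S/4)\ge c_k>0$.

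Let $\varpi$ be the conditional law of $u\xi$ given $Q\ge S/4$, where $0<u\le1$. By Jensen's inequality,

$$
\iint e^{c^\top c'}\,d\varpi\,d\varpi\le(e/c_k^2)^{u^2}.
$$

By Lemma A.1, we can choose $u$, depending only on $k$ and $\alpha$, so that the mixture is within total variation $(1-2\alpha)/2$ of $P_0^n$. Every alternative in the mixture has

$$
\|V_{P_c}-V_{P_0}\|_k\ge\Delta_n:=u(S/4)^{1/k}(3f_+n)^{-1/2}.
$$

A ball that contains $V_{P_0}$ and has radius less than $\Delta_n/2$ misses all these alternatives. By honesty, that event has mixture probability at most $\alpha$. Using honesty also at $P_0$, we obtain $P_0^n(\widetilde R\ge\Delta_n/2)\ge(1-2\alpha)/2$. ∎

### A.4 The coverage criterion

*Proof of Theorem 3.5: attainability.* Choose $B$ with $\Pi(B)>\gamma$ and $\Omega_2\{\Pi(\cdot\mid B)\}<\infty$. Choose $\alpha$ so that $\Pi(B)(1-2\alpha)\ge\gamma$. Split the sample into halves and apply Corollary 3.4 with $k=2$ and policy distribution $\Pi(\cdot\mid B)$. Report

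$$
I_n(\theta)=\big[\widehat v(\theta)-\widehat R/\sqrt\alpha,\ \widehat v(\theta)+\widehat R/\sqrt\alpha\big].
$$

On the event (3.4), these intervals miss at most an $\alpha$ fraction of $B$. Their coverage is therefore at least $\Pi(B)(1-2\alpha)$. Bound (3.5) gives (3.6).

*Proof of Theorem 3.5: impossibility.* Assume $\pi^*<1$. Call a set *regular* if it has positive probability and the corresponding conditional distribution has pairwise overlap. Finite unions of regular sets are regular, because their two-point measures are dominated by sums of measures with square-integrable densities.

Remove a countable union of regular sets whose probabilities approach $\pi^*$. The remainder $\Theta_0$ has probability $1-\pi^*$ and contains no regular set. Let $\Pi_0=\Pi(\cdot\mid\Theta_0)$.

We first find one random perturbation that moves most values in $\Theta_0$. Fix $\epsilon\in(0,1)$, and let

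$$
\mathcal W=\Big\{w:0\le w\le1/\epsilon,\ \int w\,d\Pi_0=1\Big\},\qquad
a_N=\min_{w\in\mathcal W}\|\Sigma_N(w\Pi_0)\|.
$$

The set $\mathcal W$ is convex and weakly compact in $L_2(\Pi_0)$. The objective is weakly continuous and nondecreasing in $N$.

We claim that $a_N\to\infty$. If $\sup_Na_N=a<\infty$, the sets $\{w:\|\Sigma_N(w\Pi_0)\|\le a\}$ are nested, nonempty, and weakly compact, so they share an element $w$. Lemma A.2 gives $\Omega_2(w\Pi_0)<\infty$. Then $\{w\ge1/2\}$ is a regular subset of $\Theta_0$, a contradiction.

Take $N$ with $a_N>0$, and let $w^*$ attain the minimum. Diagonalize

$$
\Sigma_N(w^*\Pi_0)/a_N=\sum_j\lambda_j\,\varphi_j\otimes\varphi_j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j^2=1,
$$

and define $U(\theta)=\sum_j\lambda_j\{T\varphi_j(\theta)\}^2$. The first-order condition for a minimum-norm point of a convex set gives

$$
\int wU\,d\Pi_0\ge a_N\qquad\text{for every }w\in\mathcal W.
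$$

If $\Pi_0(U<a_N)\ge\epsilon$, the normalized indicator of this set would violate the inequality. Hence $\Theta_1=\Theta_0\cap\{U\ge a_N\}$ satisfies

$$
\Pi(\Theta_1^c)\le\pi^*+\epsilon. \tag{A.4}
$$

Let $\xi$ be a standard Gaussian vector and set $c_j(\xi)=\sqrt{\lambda_j}\,\xi_j/2$. Restrict to $\mathcal E_n=\{\|\xi\|\le n^{1/4}\}$, whose probability tends to one. We bound the coverage under $P_{c(\xi)}$, integrated over $\mathcal E_n$, by separating long intervals from short ones.

By Lemma A.1, the density of this restricted mixture with respect to $P_0^n$ has second moment at most

$$
\prod_j(1-\lambda_j^2/16)^{-1/2}\le2.
$$

Condition (3.6) at $r=0$ gives $(P_0^n\otimes\Pi)(|I_n|>L/\sqrt n)\le C/L$ for every $L>0$. By Cauchy–Schwarz, intervals longer than $L/\sqrt n$ contribute at most

$$
(2C/L)^{1/2}. \tag{A.5}
$$

Now fix $\theta\in\Theta_1$. Decompose $\xi=\xi_\perp+Ge_\theta$, where $e_\theta$ is the unit vector proportional to $(\sqrt{\lambda_j}\,T\varphi_j(\theta))_j$. The variable $G$ is standard normal and independent of $\xi_\perp$. By (A.3),

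$$
V_{P_{c(\xi)}}(\theta)=V_{P_0}(\theta)+G\sqrt{U(\theta)/(12f_+n)}.
$$

Let $\mathcal C(G)$ be the event that $I_n(\theta)$ has length at most $L/\sqrt n$ and contains the right side.

On $\mathcal E_n$ we have $\|\xi_\perp\|\le n^{1/4}$, so $P_{c(\xi_\perp)}$ is defined. Data drawn from that law are independent of $G$. Because the normal density is bounded, for each such $\xi_\perp$,

$$
\mathbb E_G\,P_{c(\xi_\perp)}^n\{\mathcal C(G)\}\le C'L/\sqrt{a_N}.
$$

Moreover, $\|c(\xi)-c(\xi_\perp)\|^2\le G^2/4$. Lemma A.1 and Cauchy–Schwarz now give

$$
\mathbb E\big[1_{\mathcal E_n}P_{c(\xi)}^n\{\mathcal C(G)\}\big]\le\big(\mathbb Ee^{G^2/4}\big)^{1/2}\big(C'L/\sqrt{a_N}\big)^{1/2}. \tag{A.6}
$$

Combining (A.4)–(A.6), and using $\mathbb Ee^{G^2/4}=\sqrt2$, yields

$$
\limsup_{n\to\infty}\inf_{P\in\mathcal Q(1)}\operatorname{cvg}_P(I_n)\le\pi^*+\epsilon+(2C/L)^{1/2}+\big(2C'L/\sqrt{a_N}\big)^{1/2}.
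$$

Let $N\to\infty$, then $L\to\infty$, and finally $\epsilon\downarrow0$. ∎

### A.5 Minimax radius

*Proof of Theorem 3.6.* The upper bound in (3.7) is Corollary 3.4 at $r=0$, applied to two halves of the sample with a box kernel.

For the lower bound, take an orthonormal eigenbasis $\varphi_j$ of $\Sigma_N(\Pi)$. The eigenvalues are $\|T\varphi_j\|_2^2$, so Lemma A.3 applies with $k=2$ and $S=\|\Sigma_N(\Pi)\|$. Let $N\to\infty$ and use Lemma A.2.

For (3.8), use the same basis and let each $c_j$ range over $\{-1/4,1/4\}$. By Lemma A.1, neighboring laws have $n$-observation total variation at most $\tfrac12(e^{1/4}-1)^{1/2}<1/2$. The functions $T\varphi_j$ are orthogonal in $L_2(\Pi)$. Assouad's lemma (Tsybakov, 2009) and (A.3) therefore give

$$
\liminf_{n\to\infty}\ n\inf_{\widetilde v}\sup_{P\in\mathcal Q(1)}\mathbb E_P\|\widetilde v-V_P\|_2^2
\ge c\sum_j\|T\varphi_j\|_2^2=c\int\|\kappa_N(\theta)\|^2\,d\Pi.
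$$

The right side diverges as $N\to\infty$, by Lemma A.2 and monotone convergence. ∎

### A.6 Last-layer policies

*Proof of Theorem 4.1: overlap.* Suppose $(b,W)$ has a bounded density. Given $x_1,\dots,x_k$, let $\Phi$ have columns $(1,\phi(x_i))$, and put $J=\det(\Phi^\top\Phi)^{1/2}$.

If $J=0$, the law of the $k$ assigned actions is singular. If $J>0$, the linear map $(b,W)\mapsto(b,W)\Phi$ has Jacobian $J^d$. Since the parameter set is bounded, the joint density is at most $CJ^{-d}$ and is supported on a set of volume at most $CJ^d$. Consequently,

$$
\Omega_k^k\asymp\mathbb EJ^{-d}. \tag{A.7}
$$

For $k=2$, boundedness of the features gives $J\asymp\|\phi(x_1)-\phi(x_2)\|$. This proves (a).

Subtracting the first column from the others and applying Gram–Schmidt gives

$$
J\ge\prod_{i=2}^k\operatorname{dist}\big(\phi(x_i),\operatorname{aff}\{\phi(x_1),\dots,\phi(x_{i-1})\}\big).
$$

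Each affine hull has codimension at least $p-k+2$. If $\phi(X)$ has a bounded density, then $\mathbb E\operatorname{dist}\{\phi(X),H\}^{-d}$ is bounded uniformly over affine subspaces $H$ of codimension greater than $d$. Integrating successively in $x_k,\dots,x_2$ shows that $\Omega_k<\infty$ for $k\le p-d+1$.

Corollary 3.4 now proves sufficiency in (c). For an absolutely continuous law of $(b,W)$, restrict to the set where its density is at most $M$ and let $M\to\infty$. This gives $\pi^*=1$ when $p>d$.

*Proof of Theorem 4.1: necessity.* Let $\Pi$ be any distribution on (4.1), and suppose $\phi(X)$ has a bounded density. Put

$$
z=a-\theta_0(x),\qquad y=(z_2,\dots,z_d,\phi(x))\in\mathbb R^{p+d-1}.
$$

The image of $\mu$ under $(a,x)\mapsto(z_1,y)$ has a bounded density supported on $[-3,3]^{p+d}$.

Choose a real Schwartz function $\chi$ with $\chi(0)=1$ and Fourier transform supported in $\{1<|\xi|<2\}$. Choose $\eta\in(0,1)$ so that $\chi\ge1/2$ on $[-(p+1)\eta,(p+1)\eta]$. For integers $l\ge0$ and $(u,m)\in\eta\mathbb Z^{p+d-1}\times\eta\mathbb Z$, define

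$$
\varphi_{l,u,m}=2^{l/2}\chi(2^lz_1-u^\top y-m).
$$

After division by one fixed constant, every finite subfamily is a test system. To see this, take a Schwartz function $\beta(y)$ with $|\beta|\ge1$ on $[-3,3]^{p+d-1}$ and Fourier transform supported in $(-\eta/2,\eta/2)^{p+d-1}$. The Fourier transform of $\beta\varphi_{l,u,m}$ is supported on

$$
\{(2^l\xi,\,-\xi u+\omega):1<|\xi|<2,\ \|\omega\|_\infty<\eta/2\}.
$$

These sets are disjoint for distinct $(l,u)$, so the corresponding functions are orthogonal under Lebesgue measure. For fixed $(l,u)$, rapid decay of $\chi$ gives

$$
\int\Big|\sum_mc_m\varphi_{l,u,m}\Big|^2dz_1\le C\sum_mc_m^2.
$$

Multiplying by $|\beta|^2$, integrating in $y$, and using the density bound proves the required inequality in $L_2(\mu)$.

At level $l$, retain the indices with $\|(u,m)\|_\infty\le d2^l$. There are at most $C2^{l(p+d)}$ of them. Fix a policy, and write $u=(u',u'')$ with $u'\in\eta\mathbb Z^{d-1}$. There are at least $2^{l(d-1)}$ choices with $\|u'\|_\infty\le2^l$.

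For each such choice, the restriction of $2^lz_1-u'^\top(z_2,\dots,z_d)$ to the policy graph is affine in $\phi(x)$, with coefficients bounded by $d2^l$. Round these coefficients toward zero on the grid $\eta\mathbb Z$ to obtain $(u'',m)$. The argument of $\chi$ is then at most $(p+1)\eta$ in absolute value along the whole graph, so $T\varphi_{l,u,m}(\theta)\ge2^{l/2}/2$. It follows that, for every $\theta$,

$$
\sum_{u,m}|T\varphi_{l,u,m}(\theta)|^k\ge c\,2^{l(d-1+k/2)}.
$$

Integrating against $\Pi$ and applying Cauchy–Schwarz over the retained indices gives

$$
\sum_{u,m}\|T\varphi_{l,u,m}\|_k^{2k}\ge c\,2^{l(k+d-p-2)}. \tag{A.8}
$$

If $k\ge p-d+2$, the sum over $l$ diverges. Lemma A.3 then forces $n\,\mathbb E_{P_0}\widetilde R^2\to\infty$ for every sequence of honest balls. This proves necessity in (c).

Finally, let $p\le d$ and take $k=2$. The same conclusion, together with the upper bound in (3.7), shows that $\Omega_2(\Pi)=\infty$. The distribution $\Pi$ was arbitrary, so this also holds for each of its conditional distributions. Hence $\pi^*(\Pi)=0$, which completes (b). ∎
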